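# Loop-μP Beyond Linear Networks: Classification and Learning-Rate Transfer under SGD and Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped network runs one stack of $L$ residual layers $N$ times. Wang et al. [1] classified the ways to scale its branch multiplier and learning rate and arrived at Loop-μP, which uses the multiplier $1/(N\sqrt L)$ and a learning rate free of $N$. Their proof covers linear networks under SGD. For nonlinear networks and for Adam, their argument rests on unverified hypotheses about the training dynamics.

We prove the classification of stable and nontrivial parameterizations without such hypotheses. It holds for a class of activations containing GELU, SiLU and softplus, and a class of optimizers containing SGD and Adam. Our infinite-width bounds are uniform in $L$ and $N$, so these two limits can be taken in any order. When they grow jointly, the loop factor $1/N$ is forced for every depth exponent in $[1/2,1]$. At fixed $L$, we also show that the width and loop limits commute during training. The optimal learning rate therefore converges whenever the limiting optimum is unique.

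## 1 Introduction

Looped Transformers gain depth by reusing layers [2, 3]. Tuning them is expensive if each loop count needs its own learning-rate sweep. One would like a scaling rule under which training behaves in the same way for all $N$.

Wang et al. [1] derived such a rule for a residual MLP with branch multiplier $aN^{-\alpha_N}L^{-\alpha_L}$ and update scale $N^{-\gamma_N}L^{-\gamma_L}$. For one shared block, they showed that only $(\alpha_N,\gamma_N)=(1,0)$ is stable and lets the output move. For a stack, they selected $(\alpha_N,\alpha_L;\gamma_N,\gamma_L)=(1,\frac12;0,\frac12)$ and named it Loop-μP.

Their theorem has two restrictions. First, it concerns linear networks trained with SGD. The nonlinear extension assumes uniform moment control, nondegenerate responses and nondegenerate trained features [1, Assumption 1], and Adam needs further assumptions. Removing these is posed there as an open problem. Second, the limits are ordered: width, then $L$, then $N$. In that order, stability and nontriviality put no restriction on $\alpha_N$ when $\frac12<\alpha_L<1$.

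The main obstacle is the stack. A sum of $L$ branches of weight $L^{-1/2}$ is bounded only because its terms cancel. After one loop or one gradient step, the input of each layer depends on all the layers, so the usual martingale argument fails. We split each infinite-width matrix into a Gaussian part and a feedback part. The Gaussian parts of distinct layers are independent whatever their inputs. The feedback parts can be summed using the pointwise variation of the trajectory. This gives a Lipschitz estimate for the trained nonlinear network that is uniform in $L$ and $N$, and the backward pass is then bounded by duality.

We obtain three results.

- **Classification.** Stability and nontriviality are decided by three explicit scales, for nonlinear networks under SGD or Adam and for any order of $L$ and $N$ (Theorem 1 and Corollary 2).
- **Features.** Under Loop-μP, increments have Brownian scale along depth and linear scale along loops (Theorem 3). For Adam this holds at every learning rate. For SGD, our lower bound along loops needs a small learning rate.
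- **Transfer.** At fixed $L$, the trained output converges uniformly in the learning rate as the width and $N$ grow at arbitrary relative speed (Theorem 4).

## 2 Related Work

**Scaling of looped networks.** The closest work is [1]. We take from it the model, the three scales, the covariance argument at initialization, and the use of the first preactivation to detect oversized updates. DeepLoop [4] gives a first-order analysis of post-normalized loops under a sensitivity assumption. Xu et al. [5] give a conditional analysis of structured residual coefficients.

**Depth limits of untied networks.** Depth-μP was derived in [6], with proofs for linear networks, and in [7] by dynamical mean-field theory. Yao, Wu and Gao [8] treat nonlinear pre-activation networks under SGD and nondegeneracy assumptions. Zhang and Hayou [9] show that width and depth commute during training of linear networks. Limits with $1/L$ scaling are known for two-layer blocks [10] and for Transformers trained with AdamW [11]. These works concern untied layers. To our knowledge, even the case $N=1$ of our classification had not been proved for nonlinear networks under Adam.

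**Width limits and transfer.** Our one specialized external input is the Tensor Programs master theorem [12]. We express it through Gaussian isometries and their adjoints. This parallels the Fock-space model of [1], and Gaussian maps with their adjoints are also used for untied networks in [13]. The sensitivities in Appendix D are versions of the response functions of [7]. For shared weights, Gao et al. [14] exchange the width and depth limits of the initial kernels. Theorem 4 makes this exchange after feature-learning steps. Hayou [15] proves learning-rate transfer in width for linear networks, and we use the same unique-minimizer condition.

## 3 Loop Scaling with Nonlinear Residual Blocks

### 3.1 Setup

**Model.** Number the $J=NL$ block applications by $j=1,\dots,J$. Position $j$ uses the layer $l(j)\in\{1,\dots,L\}$ with $l(j)\equiv j \pmod L$. On an input $\zeta\in\mathbb R^d$, the network of width $n$ is

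$$
x_0=U\zeta,\qquad h_j=W_{l(j)}x_{j-1},\qquad x_j=x_{j-1}+c\,P\phi(h_j),\qquad f=V^{\mathsf T}x_J. \tag{1}
$$

Here $c>0$, and $P$ subtracts the mean of the coordinates. A single shared block is the case $L=1$.

**Activation.** We assume that $\phi\in C^2$, that $\phi'$ and $\phi''$ are bounded, and that for some $\mu>0$,

$$
\mathbb E[\phi'(Y)\phi'(Y')]\ge\mu\quad\text{for all centered jointly Gaussian }Y,Y'\text{ with }\mathbb E[YY']\ge0. \tag{2}
$$

This is a differentiated form of the covariance condition in [1]. It holds for the identity, GELU, SiLU and softplus (Lemma 5).

**Initialization and limits.** The entries of $U$, $V$ and $W_l$ are independent centered Gaussians with variances $1$, $n^{-2}$ and $n^{-1}$. Except in Theorem 4, we send $n\to\infty$ first. Then $\|x\|$ denotes the limiting RMS norm and $f$ the limiting output. Both exist by Lemma 6. A superscript $t$ marks the training step.

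**Training.** Only the $W_l$ are trained. If $G_l^t$ is the gradient of the loss with respect to $W_l$, the update is

$$
\widetilde G_l^t=\frac{n}{Nc}G_l^t,\qquad W_l^{t+1}=W_l^t-\frac{\eta s}{n}\,Q_t(\widetilde G_l^0,\dots,\widetilde G_l^t). \tag{3}
$$

The maps $Q_t$ act entrywise and are $C^1$ with bounded gradient. The map $Q_0$ is odd with $Q_0'>0$. We call the rule *bounded* if every $Q_t$ is bounded.

For SGD, $Q_t$ returns its last argument. For Adam with $\epsilon>0$ and $0<\beta_2<1$, it is a linear form divided by the sum of $\epsilon$ and a weighted Euclidean norm. Both rules qualify, and Adam is bounded.

A *routine* consists of a finite horizon, a rate $\eta>0$, the maps $Q_t$, finite input batches, and losses with pseudo-Lipschitz gradients. It does not depend on $n,L,N,c$ or $s$.

**Scales.** A *parameterization* sets $c=aN^{-\alpha_N}L^{-\alpha_L}$ and $s=N^{-\gamma_N}L^{-\gamma_L}$. Then (3) is the update of [1], with the constant $a$ absorbed into $Q_t$. The three relevant scales are

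$$
\nu=N\sqrt L\,c,\qquad s,\qquad \rho=NLcs.
$$

### 3.2 Desiderata for hyperparameter transfer

We use the RMS form of the requirements in [1]. Fix a way of sending $(L,N)$ to infinity, which may be an iterated limit. A quantity is *bounded* if its upper limit is finite, and it *vanishes* if the upper limit of its absolute value is zero.

**Definition 1.** A parameterization is:

- *stable at initialization* if $\max_j\|x_j^0\|$, $\max_j\|h_j^0\|$ and $|f^0|$ are bounded for every input;
- *stable* if the same holds at every step of every routine;
- *nontrivial* if $f^t-f^0$ does not vanish for some routine, step and input.

It *learns features* if some training step changes both $x_j$ and $h_j$ by order one whenever $j/J$ is bounded away from zero.

### 3.3 Classification

**Theorem 1 (Uniform bounds).** Fix $R\ge1$ and $\zeta\ne0$. The constants $m,C>0$ below may depend on $\phi,R,\zeta$ and the routine, but not on $L,N,c,s$ or $j$.

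**(i) Initialization.** We have $f^0=0$, $\|h_j^0\|=\|x_{j-1}^0\|$ and $\|x_J^0-x_0\|\ge\sqrt\mu\,|\zeta|\,\nu$. If $\nu\le R$, then $\|x_j^0-x_0\|\le C\nu$.

**(ii) Upper bounds.** If $\nu,\rho\le R$, then at every step of every routine,

$$
\|x_j^t-x_j^0\|+|f^t|\le C\rho,\qquad \|h_j^t-h_j^0\|\le C(\rho+s).
$$

**(iii) Lower bounds.** Let $\nu\le R$. Take one step on the input $\zeta$ with loss $-\chi f$. For every $\eta$ and every rule there is $\chi_0>0$, independent of $L,N,c,s$, such that the following hold for $0<\chi\le\chi_0$.

- (a) $\|h_1^1-h_1^0\|\ge ms$.
- (b) If $s\le R$, then $\max_j\|x_j^1\|\ge m\rho^{1/3}$.
- (c) If $s,\rho\le R$, then
$$f^1\ge m\rho,\qquad \|x_j^1-x_j^0\|\ge m\rho\,\frac jJ,\qquad \|h_j^1-h_j^0\|\ge m\rho\,\frac{j-1}J.$$

The bound on $f^1$ in (c) also holds for any fixed $\chi>0$ once $\eta$ is small enough.

**Corollary 2 (Classification).** A parameterization is stable at initialization if and only if $\nu$ is bounded. It is stable if and only if $\nu$, $s$ and $\rho$ are bounded. A stable parameterization is nontrivial if and only if $\rho$ does not vanish, and it then learns features. Explicitly:

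| Limit | Stable and nontrivial exactly when |
|---|---|
| $L$ fixed, $N\to\infty$ | $(\alpha_N,\gamma_N)=(1,0)$ |
| $N$ fixed, $L\to\infty$ | $\frac12\le\alpha_L\le1$ and $\gamma_L=1-\alpha_L$ |
| $\min(L,N)\to\infty$ | both conditions above hold |
| $L\to\infty$, then $N\to\infty$ | $\gamma_L=1-\alpha_L$, $\gamma_N=1-\alpha_N$, and $(\frac12,1)\preceq(\alpha_L,\alpha_N)\preceq(1,1)$ lexicographically |

In the last two rows, Loop-μP is the only listed parameterization for which $\|x_J^0-x_0\|$ does not vanish.

The first and last rows are the classifications proved in [1] for linear networks under SGD. The third row shows that the freedom in $\alpha_N$ comes from the order of limits.

## 4 Features and Learning-Rate Transfer

### 4.1 Feature properties of Loop-μP

**Theorem 3.** Let $c=a/(N\sqrt L)$ and $s=1/\sqrt L$. Fix a routine, a step and an input $\zeta\ne0$. There are constants $m,C,\tau,L_0>0$, independent of $L$ and $N$, such that the following hold at all admissible positions.

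**(i) Depth.** If $L\ge L_0$, then $m\le\|h_j\|\le C$, and for $1\le k\le\tau L$,

$$
m\sqrt{k/L}\le N\|x_{j+k}-x_j\|\le C\sqrt{k/L}.
$$

**(ii) Loops.** For every $L$ and $1\le k\le\tau N$,

$$
\|x_{(i+k)L}-x_{iL}\|\le Ck/N.
$$

Suppose that the rule is bounded, or that $\eta$ is below a threshold independent of $L$ and $N$. Then this increment is also at least $mk/N$. In that case $m\le\|h_j\|\le C$ also holds for $L=1$ and $N\ge1/\tau$.

In the terminology of [1], Loop-μP under Adam is thus faithful in RMS norm, with diversity exponents $\kappa_N=0$ and $\kappa_L=\frac12$.

### 4.2 Transfer across widths and loop counts

**Theorem 4.** Fix $L$ and let $(\alpha_N,\gamma_N)=(1,0)$. Fix a routine apart from its rate $\eta\in[0,\bar\eta]$. For every step and input there is a continuous deterministic function $F$ such that the finite-width output satisfies

$$
\sup_{0\le\eta\le\bar\eta}|f_{n,N}(\eta)-F(\eta)|\to0\quad\text{in probability as }\min(n,N)\to\infty.
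$$

Let a validation loss be a continuous function of finitely many outputs. If its limit has a unique minimizer $\eta_*\in[0,\bar\eta]$, then its minimizers at finite $(n,N)$ converge to $\eta_*$ in probability.

## 5 Conclusion

The loop factor $1/N$ with an $N$-independent learning rate remains the only stable and nontrivial choice for nonlinear networks under SGD and Adam. This holds at every fixed depth and when depth and loop count grow jointly. At fixed depth, it yields a single limiting loss curve for all large widths and loop counts. Appendix A lists what remains open.

---

**Guide to the appendix.** Appendix B constructs the width limit and proves three inequalities for sums over layers. Appendix C proves Theorem 1 and Corollary 2. Appendices D and E prove Theorems 3 and 4.

## A Limitations

We treat one matrix per branch, smooth activations and a fixed number of steps. Attention, normalization and ReLU are not covered.

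For linear networks under SGD, [1] also treats branches with several matrices, nontriviality outside the stable region, and coordinatewise lower bounds. We do not extend those statements. For nonlinear networks under SGD at large $\eta$, the lower bounds in Theorem 3(ii) remain open.

The step that witnesses feature learning has a small loss slope, which suffices for Definition 1. For an arbitrary slope we prove only the output response. Theorem 4 gives no rate and keeps $L$ fixed.

## B Notation and Mathematical Tools

Put $K=\max(1,2\|\phi'\|_\infty,\|\phi''\|_\infty)$. Then $|\phi'(z+\delta)-\phi'(z)|\le K\min(1,|\delta|)$, and hence

$$
|\phi(z+\delta)-\phi(z)-\phi'(z)\delta|\le K|\delta|^{3/2}. \tag{B1}
$$

Constants $m,C$ may change from line to line. In a formula about position $j$, the letter $l$ means $l(j)$ unless it is quantified separately.

**Lemma 5 (Activations).** Condition (2) implies $\operatorname{Cov}(\phi(Y),\phi(Y'))\ge\mu\,\mathbb E[YY']$ for the same pairs. In particular, $\phi$ is unbounded.

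Condition (2) holds with $\mu=b^2$ if $\phi'=b+o$, where $b>0$ and $o$ is odd and nonnegative on $[0,\infty)$. This covers the identity, and it covers GELU, SiLU and softplus with $b=\frac12$.

**Proof.** At fixed variances, Gaussian integration by parts shows that the derivative of $\operatorname{Cov}(\phi(Y),\phi(Y'))$ with respect to $\mathbb E[YY']$ is the left side of (2). Integrating from zero gives the first claim. Taking $Y=Y'$ of large variance shows that $\phi$ is unbounded.

For the last claim, the left side of (2) equals $b^2+\mathbb E[o(Y)o(Y')]$. A nondegenerate pair with nonnegative covariance has a density with $p(y,y')\ge p(y,-y')$ for $y,y'\ge0$. The expectation is therefore nonnegative. Degenerate pairs follow by continuity. ∎

### B.1 Widthwise limit

We use the master theorem of [12] in the following form. A finite program starts from independent standard Gaussian vectors and independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries. It may:

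- multiply a vector by one of the matrices or its transpose;
- average the coordinates of a vector to form a scalar;
- form $y_i=n^{-1}\sum_k\Psi(z_i,z_k;\text{earlier scalars})$, where $z$ lists earlier vectors and $\Psi$ is pseudo-Lipschitz.

Every scalar then converges almost surely. To compute its limit, replace vectors by random variables, averages by expectations, and the average over $k$ by an expectation over an independent copy. Replace $Wx$ by

$$
\widehat{Wx}+\sum_y y\;\mathbb E\Big[\partial x/\partial\,\widehat{W^{\mathsf T}y}\Big], \tag{B2}
$$

where $y$ ranges over earlier inputs of $W^{\mathsf T}$. The rule for $W^{\mathsf T}$ is symmetric. The hatted variables are centered and jointly Gaussian, with $\mathbb E[\widehat{Wx}\,\widehat{Wx'}]=\mathbb E[xx']$. The families attached to the different matrices and transposes are independent of one another and of the initial vectors.

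Let $\Omega$ be generated by countably many independent standard Gaussians. Set $H=L^2(\Omega)$, with norm $\|\cdot\|$, and write $\|\cdot\|_p$ for the $L^p$ norm. Divide the Gaussians into $U\in\mathbb R^d$, a scalar $v$, and $2L$ infinite families with closed linear spans $\mathcal A_l$ and $\mathcal B_l$. Since $H$ is separable, we can fix linear isometries

$$
A_l:H\to\mathcal A_l,\qquad B_l:H\to\mathcal B_l,
$$

which we regard as operators on $H$. Let $\mathcal F$ be the σ-algebra generated by $U$ and all the $\mathcal A_l$. Let $\mathcal S$ be the one generated by $v$ and all the $\mathcal B_l$. They are independent, so $B_l^*$ annihilates every $\mathcal F$-measurable variable.

We identify a kernel in $L^2(\Omega\times\Omega)$ with its Hilbert–Schmidt operator. We put $P=I-\mathbb E$, $u=U\cdot\zeta$ and $q=\|u\|^2=|\zeta|^2$.

**Lemma 6 (Width limit).** The outputs and normalized inner products of (1) and (3) converge to those of the following computation in $H$. The forward pass is (1) with

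$$
x_0=u,\qquad W_l=A_l+B_l^*+\Delta_l,\qquad f=\langle v,x_J\rangle.
$$

The backward pass is

$$
r_J=v,\qquad b_j=\phi'(h_j)Pr_j,\qquad r_{j-1}=r_j+cW_l^*b_j. \tag{B3}
$$

With $\chi_\xi$ the loss derivative at the batch input $\xi$, and $\Delta_l^0=0$, the update is

$$
\widetilde G_l^t=\sum_\xi\frac{\chi_\xi}{N}\sum_{l(j)=l}b_j(\xi)\otimes x_{j-1}(\xi),\qquad \Delta_l^{t+1}=\Delta_l^t-\eta s\,Q_t(\widetilde G_l^0,\dots,\widetilde G_l^t). \tag{B4}
$$

Moreover, for the vectors of this computation,

$$
B_l^*x=\sum_b b\;\mathbb E\frac{\partial x}{\partial(B_lb)},\qquad A_l^*b=\sum_x x\;\mathbb E\frac{\partial b}{\partial(A_lx)}. \tag{B5}
$$

The sums run over the earlier inputs of $W_l^*$ and $W_l$, respectively.

**Proof.** At finite width, (B3) and (B4) are backpropagation with $v=nV$. A product with a trained matrix is a product with the initial matrix plus instructions of the third kind. The master theorem therefore applies.

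The variables $A_lx$ and $B_lb$ have the covariances and independence required of the hatted variables. By induction, each vector is a $C^1$ function of $U$, $v$ and the earlier such variables, with polynomially bounded derivatives. Gaussian integration by parts gives, for every $y\in H$,

$$
\langle B_l^*x,y\rangle=\mathbb E[x\,B_ly]=\sum_b\langle b,y\rangle\,\mathbb E\frac{\partial x}{\partial(B_lb)}.
$$

This is the first identity in (B5), and the second is symmetric. Hence $A_l+B_l^*$ and its adjoint reproduce (B2). ∎

### B.2 Sums over layers

A *sweep* is a set of at most $L$ consecutive positions, so it meets each layer at most once. Put

$$
\omega_k=\nu\sqrt{k/J}=c\sqrt{Nk}.
$$

None of the next three estimates requires adaptedness.

**Lemma 7.** Let $I=\{i+1,\dots,i+k\}\subset\{1,\dots,J\}$.

(i) If each $\psi_j$ is centered and $\mathcal A_{l(j)}$-measurable, then $\|c\sum_I\psi_j\|\le\omega_k\max_j\|\psi_j\|$.

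(ii) For any $p_i,\dots,p_{i+k}\in H$, put $\mathcal V=|p_i|+\sum_I|p_j-p_{j-1}|$. Then

$$
c\sum_I\|B_{l(j)}^*p_{j-1}\|\le2\omega_k\|\mathcal V\|.
$$

(iii) Let $Z_j\in\mathcal A_{l(j)}$. Let $\theta_j$ be random variables in $[0,1]$ with $\sum_{j\in S}\|\theta_j\|^2\le\Theta^2$ for every sweep $S$. Then

$$
\Big\|c\sum_I\theta_j|Z_j|\Big\|\le\omega_k(1+\Theta)\max_j\|Z_j\|.
$$

**Proof.** Split $I$ into at most $N$ sweeps $S$. By Cauchy–Schwarz, $c\sum_S\sqrt{|S|}\le\omega_k$. It suffices to prove each bound on one sweep, with $c\sqrt{|S|}$ in place of $\omega_k$.

(i) The terms in a sweep are independent and centered.

(ii) Choose standard Gaussians $Z_j\in\mathcal B_{l(j)}$ with $\langle Z_j,p_{j-1}\rangle=\|B_l^*p_{j-1}\|$. They are independent over $S$. Summation by parts gives, pointwise,

$$
\Big|\sum_SZ_jp_{j-1}\Big|\le\mathcal V\,\max_{j'}\Big|\sum_{j\in S,\ j>j'}Z_j\Big|.
$$

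By Doob's inequality the maximum has norm at most $2\sqrt{|S|}$. Take expectations and apply Cauchy–Schwarz.

(iii) Assume $\|Z_j\|\le1$. Put $T=\sum_S\theta_j^2$ and $X=\sum_S(Z_j^2-\mathbb EZ_j^2)$. Independence gives $\|X\|^2\le2|S|$. Since $T\le|S|$, we have $\|T\|^2\le|S|\Theta^2$. Therefore

$$
\mathbb E\Big(\sum_S\theta_j|Z_j|\Big)^2\le\mathbb E[T(|S|+X)]\le|S|(\Theta^2+\sqrt2\,\Theta)\le|S|(1+\Theta)^2.\qquad∎
$$

## C Proofs for the Classification

### C.1 Training dynamics

Write $D=\max_l\|\Delta_l\|_{\rm op}$. The next lemma is the main estimate.

**Lemma 8 (Propagation).** Let $\theta_j$ and $\Theta$ be as in Lemma 7(iii). Suppose that $\nu$, $\nu\Theta$ and $cJD$ are at most $R$. On an interval of positions starting at $j_0$, let

$$
y_j=y_{j-1}+c(\psi_j+Pe_j).
$$

Assume that $\psi_j$ is centered and $\mathcal A_l$-measurable, that $\|\psi_j\|\le K\|y_{j-1}\|$, and that, pointwise,

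$$
|e_j|\le K\big(|B_l^*y_{j-1}|+|\Delta_ly_{j-1}|+\theta_j|A_ly_{j-1}|\big)+|w_j|.
$$

Then, with $C=C(K,R)$,

$$
\max_j\|y_j\|+\Big\|c\sum_j|e_j|\Big\|\le C\Big(\|y_{j_0}\|+c\sum_j\|w_j\|\Big). \tag{C1}
$$

If all $w_j=0$ and $\tau=(30KR)^{-2}$, then

$$
\|y_j-y_i\|\le\tfrac12\|y_i\|\qquad\text{for }|i-j|\le\tau J. \tag{C2}
$$

If also $J\ge1/\tau$, all the norms $\|y_j\|$ agree up to a factor $C$.

**Proof.** Take a subinterval with $k\le\tau J$ steps, so that $\omega_k\le R\sqrt\tau$. On it, let $Y$ be the largest $\|y_j\|$, including both endpoints. Put $E=\|c\sum|e_j|\|$ and $F=c\sum\|w_j\|$.

Each $B_l^*$ annihilates constants and all the $\psi_j$. Inside $B_l^*$, we may thus replace $y$ by the path with the same initial value and increments $ce_j$. For that path, $\|\mathcal V\|\le Y+E$. Lemma 7(ii) and (iii) give

$$
E\le K\big[2\omega_k(Y+E)+ckDY+\omega_k(1+\Theta)Y\big]+F\le\tfrac16(Y+E)+F.
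$$

Hence $E\le Y/5+6F/5$. By Lemma 7(i), any two positions of the subinterval satisfy

$$
\|y_j-y_i\|\le K\omega_kY+E\le Y/3+2F.
$$

For every position $i$ in the subinterval, it follows that $Y\le\frac32\|y_i\|+3F$ and $\|y_j-y_i\|\le\frac12\|y_i\|+3F$. This proves (C2).

If $J\ge1/\tau$, at most $2/\tau+1$ such subintervals cover the range. Iterating gives (C1) and the comparison of norms. If $J<1/\tau$, the number of steps is bounded. Then (C1) follows one step at a time from $c\le R$ and $cD\le R$. ∎

A *trajectory* is a solution of $x_j=x_{j-1}+cP\phi(W_lx_{j-1})$ on an interval of positions. Let $x_j$ be the trajectory from $x_0=u$. Let $\bar x_j,\bar h_j$ denote the same objects with all $\Delta_l=0$. Put

$$
\delta_j=h_j-A_lx_{j-1}=B_l^*x_{j-1}+\Delta_lx_{j-1},\qquad e_j=\phi(h_j)-\phi(A_lx_{j-1}).
$$

Then $|e_j|\le K|\delta_j|$, and for every layer $l$,

$$
x_j=u+c\sum_{i\le j}P\phi(A_{l(i)}x_{i-1})+c\sum_{i\le j}Pe_i,\qquad B_l^*x_j=B_l^*\Big(c\sum_{i\le j}e_i\Big). \tag{C3}
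$$

**Lemma 9 (Fixed weights).** Suppose $\nu\le R$ and $cJD\le R$. The following hold with $C=C(K,R,q)$.

(i) $\bar x_j$ is $\mathcal F$-measurable, $\bar h_j=A_l\bar x_{j-1}$, and $\|\bar x_j-u\|\le C\nu$. The first two statements hold for every $\nu$.

(ii) For every $k$, $\ \max_{j\le k}\|x_j-\bar x_j\|+c\sum_{j\le k}\|\delta_j\|\le CckD$.

(iii) For every $k$, $\ \sum_{l=1}^L\max_{j\le k}\|B_l^*x_j\|^2\le(CckD)^2$.

(iv) For any trajectory $x'$ with the same weights, $y=x'-x$ satisfies Lemma 8 with $w_j=0$ and with $R$ replaced by $C$.

(v) The recursion (B3), started from $r_k=v$ at any position $k$, satisfies $\|r_j\|\le C$.

**Proof.** (i) If $\bar x_{j-1}$ is $\mathcal F$-measurable, then $B_l^*\bar x_{j-1}=0$. The first two statements follow by induction. Since $\|P\phi(z)\|\le K\|z\|$, Lemma 8 with no error term bounds $\|\bar x_j\|$. Lemma 7(i) then bounds $\|\bar x_j-u\|$.

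(ii) Apply Lemma 8 on $[0,k]$ to $y=x-\bar x$, with the $e_j$ above and

$$
\psi_j=P[\phi(A_lx_{j-1})-\phi(A_l\bar x_{j-1})],\qquad\theta_j=0,\qquad w_j=K\Delta_l\bar x_{j-1}.
$$

This bounds $\max_j\|y_j\|$ and $\|c\sum|e_j|\|$ by $CckD$. By (C3) and Lemma 7(ii), the same bound holds for $c\sum\|B_l^*x_{j-1}\|$. It holds for $c\sum\|\Delta_lx_{j-1}\|$ because the states are bounded.

(iii) The spaces $\mathcal B_l$ are orthogonal, so $\sum_l\|B_l^*e\|^2\le\|e\|^2$. By (C3) and Minkowski's inequality, the square root of the sum in (iii) is at most $c\sum_{i\le k}\|e_i\|$. Now use (ii).

(iv) Write $z=A_lx_{j-1}$ and $z'=A_lx'_{j-1}$, and take $\psi_j=P[\phi(z')-\phi(z)]$. The error term is

$$
[\phi(z'+\delta_j')-\phi(z'+\delta_j)]+\int_z^{z'}[\phi'(\xi+\delta_j)-\phi'(\xi)]\,d\xi.
$$

Its absolute value is at most $K|\delta_j'-\delta_j|+K\theta_j|A_ly_{j-1}|$, where $\theta_j=\min(1,|\delta_j|)$. Also $\delta'_j-\delta_j=(B_l^*+\Delta_l)y_{j-1}$. By (iii), we can take $\Theta^2=C(1+LD^2)$. Since $\nu\sqrt L\,D=cJD$, this gives $\nu\Theta\le C$.

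(v) Start $x'$ from $x_j+\varepsilon y$ at position $j$. By (iv), $\|x_k'-x_k\|\le C\varepsilon\|y\|$. Each residual map is Lipschitz on $H$, and by dominated convergence it has the directional derivative $y\mapsto y+cP(\phi'(h)W_ly)$. These derivatives therefore compose, and (B3) is their adjoint recursion. Thus

$$
\langle r_j,y\rangle=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\langle v,x_k'-x_k\rangle\le C\|y\|.\qquad∎
$$

**Lemma 10 (Training).** If $\nu,\rho\le R$, then at each step of a routine $D\le C\eta s$. All the $\|x_j\|$, $\|r_j\|$ and $|\chi_\xi|$ are at most $C$. The constants are uniform over bounded $\eta$.

**Proof.** Initially $D=0$. Suppose the bound on $D$ holds at step $t$. Then $cJD\le C\eta\rho$, so Lemma 9 bounds the states, backward vectors and outputs. The loss derivatives are bounded by continuity. By (B4), $\widetilde G_l^t$ is bounded in $L^2(\Omega\times\Omega)$. Since $Q_t$ is Lipschitz, the next update has Hilbert–Schmidt norm at most $C\eta s$. ∎

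### C.2 First-step response

In this subsection, $r_j^{(k)}$ and $b_j^{(k)}$ denote the backward vectors at initialization, started from $r_k^{(k)}=v$. We omit the superscript when $k=J$. Put

$$
g_l=\frac1N\sum_{l(j)=l}b_j\otimes\bar x_{j-1}.
$$

**Lemma 11 (Initial correlations).**

(i) $\langle\bar x_j,u\rangle=q$, $\ \langle\bar x_i,\bar x_j\rangle\ge q$, and $\|\bar x_J-u\|^2\ge\mu q\nu^2$.

(ii) Each $r_j^{(k)}$ is a centered $\mathcal S$-measurable Gaussian with $\langle v,r_j^{(k)}\rangle=1$, and $r_{j-1}^{(k)}=r_j^{(k)}+cB_lb_j^{(k)}$.

(iii) $\langle b_j^{(k)},g_l\bar x_{j-1}\rangle\ge\mu q$, $\ \|g_lu\|\ge\sqrt\mu\,q$, and $\|g_l\|_{\rm HS}^2\ge\mu q$.

(iv) If $\nu\le R$, then $\|g_l\|_{L^4(\Omega\times\Omega)}\le C$.

**Proof.** (i) The increments are centered and independent of $u$, and increments of distinct layers are independent. Hence

$$
\langle\bar x_i,\bar x_j\rangle=q+c^2\sum_{i'\le i,\ j'\le j,\ l(i')=l(j')}\operatorname{Cov}(\phi(\bar h_{i'}),\phi(\bar h_{j'})).
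$$

By induction and Lemma 5, each covariance is at least $\mu q$. For $i=j=J$ there are $LN^2$ terms.

(ii) Suppose $r_j^{(k)}-v\in\bigoplus_l\mathcal B_l$. Then $r_j^{(k)}$ is centered and independent of $\mathcal F$, so $\mathbb E[b_j^{(k)}\mid\mathcal F]=0$. Thus $A_l^*b_j^{(k)}=0$, which gives the recursion and continues the induction.

(iii) By (ii), $\langle r_i^{(k)},r_j\rangle$ is $1$ plus $c^2$ times a sum of terms $\langle b_{i'}^{(k)},b_{j'}\rangle$ with $i'>i$, $j'>j$ and $l(i')=l(j')$. For $l(i)=l(j)$, independence gives

$$
\langle b_i^{(k)},b_j\rangle=\mathbb E[\phi'(\bar h_i)\phi'(\bar h_j)]\,\langle r_i^{(k)},r_j\rangle.
$$

The expectation is at least $\mu$, by (i) and (2). Downward induction gives $\langle b_i^{(k)},b_j\rangle\ge\mu$. Together with (i), this yields all three bounds.

(iv) The vector $\bar x_j-u$ is a sum of $L$ independent centered variables, one per layer, each of $L^4$ norm at most $CNc$. Its fourth moment is therefore at most $C\nu^4$. Also $|b_j|\le K|r_j|$, and $r_j$ is a Gaussian of bounded variance by Lemma 9(v). ∎

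For the rest of the subsection, $\nu\le R$ and $x_j$ is the trajectory after the step in Theorem 1(iii). Since $Q_0$ is odd, $\Delta_l=\eta s\,Q_0(\chi g_l)$. Put $\kappa=\eta\chi Q_0'(0)$. By Lemma 11(iv), the squared kernels $g_l^2$ are uniformly integrable. Consequently

$$
\Delta_l=\kappa s\,(g_l+o(1))\quad\text{in Hilbert–Schmidt norm}. \tag{C4}
$$

Here and below, $o(1)$ refers to $\chi\downarrow0$ and is uniform in $L,N,c,s$ and the position.

By (B5) and the form of $\Delta_l$, the variable $\delta_j$ is an odd function of the vector $(b_i)_{l(i)=l(j)}$. Given $\mathcal F$, this vector is a centered Gaussian. Therefore

$$
\mathbb E[\delta_j\mid\mathcal F]=0,\qquad h_j\text{ is measurable with respect to }\sigma(\mathcal A_{l(j)},\mathcal S). \tag{C5}
$$

**Lemma 12 (Bounded response).** If $s,\rho\le R$ and $D\le\beta s$ with $\beta\le1$, then

$$
\Big|\langle v,x_k\rangle-c\sum_{j\le k}\langle b_j^{(k)},\Delta_l\bar x_{j-1}\rangle\Big|\le C\beta^{3/2}\rho\,\frac kJ.
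$$

**Proof.** By Lemma 11(ii), $r_j^{(k)}$ is orthogonal to $u$ and to $\phi(A_lx_{j-1})$. Telescoping $\langle r_j^{(k)},x_j\rangle$ gives

$$
\begin{aligned}
\langle v,x_k\rangle&=c\sum_{j\le k}\Big[\langle r_j^{(k)},e_j\rangle-\langle b_j^{(k)},B_l^*x_{j-1}\rangle\Big]\\
&=c\sum_{j\le k}\Big[\langle b_j^{(k)},\Delta_lx_{j-1}\rangle+\langle r_j^{(k)},e_j-\phi'(\bar h_j)\delta_j\rangle\Big].
\end{aligned}
$$

Lemma 9(ii) gives $\|x_j-\bar x_j\|\le C\beta$. Since $B_l^*\bar x_j=0$, it follows that $\|\delta_j\|\le C\beta$. Replacing $x_{j-1}$ by $\bar x_{j-1}$ in the first term costs at most $C\beta^2\rho k/J$.

For the second term, (B1) gives

$$
|e_j-\phi'(\bar h_j)\delta_j|\le K|\delta_j|^{3/2}+K|\delta_j|\,|A_l(x_{j-1}-\bar x_{j-1})|.
$$

Both $r_j^{(k)}$ and $A_l(x_{j-1}-\bar x_{j-1})$ are Gaussian. Hölder's inequality therefore bounds the inner product by $C\sqrt\beta\,\|\delta_j\|$. Finally, $c\sum_{j\le k}\|\delta_j\|\le C\beta\rho k/J$ by Lemma 9(ii). ∎

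When $\rho$ is large, Lemma 9 does not apply to the trained network. We instead examine a short initial stretch of the computation.

**Lemma 13 (Large response).** If $s\le R$ and $\chi$ is small, then $M=\max_{0\le j\le J}\|x_j\|$ satisfies $M^3\ge m\rho$.

**Proof.** We have $M\ge\sqrt q$, $D\le C\kappa s\le C$ and $\|h_j\|\le CM$. Fix a small constant $\varepsilon\le\sqrt q$, and let $k=\lfloor\varepsilon^2J/M^2\rfloor$. Then $\omega_kM\le R\varepsilon$.

If $k=0$, then $M>\varepsilon\sqrt L$. Since $\rho=\nu s\sqrt L\le R^2\sqrt L$, we get $M^3\ge qM\ge m\rho$. Assume from now on that $k\ge1$.

Put $z_j=\mathbb E[x_j-u\mid\mathcal F]$. By (C5), $\mathbb E[P\phi(h_j)\mid\mathcal F]$ is centered and $\mathcal A_{l(j)}$-measurable. Lemma 7(i) gives $\|z_j\|\le C\varepsilon$ for $j\le k$. The kernel of $\Delta_l$ is $\mathcal F$-measurable in its second argument, so $\Delta_lx_j=\Delta_lu+\Delta_lz_j$.

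Let $\Gamma=c\sum_{j\le k}\|B_l^*x_{j-1}\|$. By (C3) and Lemma 7(ii),

$$
\Gamma\le2K\omega_k(\Gamma+Cck\kappa s).
$$

For small $\varepsilon$ this gives $\Gamma\le C\varepsilon\,ck\kappa s$. Hence $c\sum_{j\le k}\|\delta_j-\Delta_lu\|\le C\varepsilon\,ck\kappa s$.

By (C3), $\langle v,x_k\rangle=c\sum_{j\le k}\langle v,e_j\rangle$. Replace $\delta_j$ by $\Delta_lu$ in $e_j$, and then use (B1) and (C4). This yields

$$
\langle v,x_k\rangle\ge c\kappa s\sum_{j\le k}\Big[\langle v\,\phi'(A_lx_{j-1}),g_lu\rangle-C\varepsilon-o(1)\Big],
$$

with errors independent of $M$. By Lemma 11(i) and (ii), the inner product equals

$$
\frac qN\sum_{l(i)=l}\mathbb E[\phi'(A_lx_{j-1})\,\phi'(A_l\bar x_{i-1})].
$$

The two Gaussians have covariance $q+\langle z_{j-1},\bar x_{i-1}\rangle$, which is nonnegative for small $\varepsilon$. By (2), the inner product is at least $\mu q$. For small $\varepsilon$ and $\chi$ we conclude that

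$$
M\ge\langle v,x_k\rangle\ge\tfrac12\mu q\kappa\rho\,\frac kJ\ge\frac{\mu q\kappa\varepsilon^2\rho}{4M^2}.\qquad∎
$$

### C.3 Classification

**Proof of Theorem 1.** Part (i) follows from Lemmas 9(i) and 11(i), since $v$ is independent of $\mathcal F$. Part (ii) follows from Lemmas 9(ii) and 10, together with

$$
\|h_j-\bar h_j\|\le2\|x_{j-1}-\bar x_{j-1}\|+D\|x_{j-1}\|.
$$

For (iii)(a), the first preactivation changes by $\Delta_1u$, so (C4) and Lemma 11(iii) apply. Part (b) is Lemma 13.

For (c), apply Lemma 12 with $\beta=C\kappa$. By (C4) and Lemma 11(iii),

$$
\langle v,x_k\rangle\ge\kappa\rho\,\frac kJ\,(\mu q-o(1)).
$$

Since $\langle v,\bar x_k\rangle=0$, this proves the bounds on the output and on the states. By (C5), $\mathbb E[h_j-\bar h_j\mid\mathcal F]=A_l(x_{j-1}-\bar x_{j-1})$. Thus $\|h_j-\bar h_j\|\ge\|x_{j-1}-\bar x_{j-1}\|$, which completes (c).

Finally, fix any $\chi>0$ and apply Lemma 12 with $k=J$ and $\beta=C\eta$:

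$$
f^1\ge\frac{\eta\rho}L\sum_l\mathbb E_{\Omega\times\Omega}[g_l\,Q_0(\chi g_l)]-C\eta^{3/2}\rho.
$$

By Lemma 11(iii), (iv) and the Paley–Zygmund inequality, $|g_l|\ge m$ with probability at least $m$. Since $Q_0$ is odd and strictly increasing, each expectation is bounded below by a positive constant. Hence $f^1\ge m\rho$ for small $\eta$. ∎

**Proof of Corollary 2.** Theorem 1(i) shows that initialization is stable exactly when $\nu$ is bounded. Given this, stability requires bounded $s$ by (iii)(a), and then bounded $\rho$ by (iii)(b). Part (ii) gives the converse. The zero input has zero states and needs no argument.

In the stable region, (ii) and (iii)(c) give the criterion for nontriviality. Substituting

$$
\nu=aN^{1-\alpha_N}L^{1/2-\alpha_L},\qquad s=N^{-\gamma_N}L^{-\gamma_L},\qquad\rho=aN^{1-\alpha_N-\gamma_N}L^{1-\alpha_L-\gamma_L}
$$

gives the table. For its third row, a monomial in $N$ and $L$ is bounded exactly when both exponents are nonpositive. It then vanishes unless both are zero.

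In every row $\rho$ is constant, so (iii)(c) gives feature learning. By (i), $\|x_J^0-x_0\|$ has order $\nu$. In the last two rows, a bounded $\nu$ fails to vanish only when $(\alpha_N,\alpha_L)=(1,\frac12)$. ∎

## D Proofs for the Feature Properties

Throughout this appendix $s=L^{-1/2}$ and $c=as/N$. Thus $\nu=\rho=a$ and

$$
cN=as,\qquad cs=a/J.
$$

Lemma 10 applies. The zero sequence is a trajectory, because $P$ annihilates constants. Lemma 9(iv) therefore gives

$$
m\le\|x_j\|\le C\quad\text{for each nonzero input, once }J\text{ is large}. \tag{D1}
$$

Lemma 9(iii) shows that $\delta_j$ is small for most layers. We need this for every layer.

**Lemma 14.** For large $L$, at every step and position, $\|\delta_j\|\le Cs$.

**Proof.** Zero inputs contribute nothing to (B4), so we discard them. Expand $A_l^*$ and $B_l^*$ by (B5), treating expectations as constants. Each vector becomes a function of $U$, $v$ and one formal Gaussian argument for each product $A_lx$ or $B_lb$.

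Let $[y]_l$ be the sum of the absolute partial derivatives of $y$ in all arguments belonging to layer $l$. For $p\ge2$, put

$$
|y|_p=\|y\|_p+s^{-1}\max_l\|[y]_l\|_p,\qquad |y|_{p,l}=\|y\|_p+\|[y]_l\|_p+s^{-1}\max_{l'\ne l}\|[y]_{l'}\|_p.
$$

We prove by induction on the training step that, for all $p$,

$$
|x_j|_p\le C_p,\qquad|\delta_j|_{p,l(j)}\le C_ps,\qquad|r_j|_p\le C_p,\qquad|b_j|_{p,l(j)}\le C_p. \tag{D2}
$$

*Forward pass.* By (B4), $\Delta_lx_{j-1}$ is a function of the $O(N)$ vectors $b$ of layer $l$ from earlier steps. By Lemma 10, its value at zero is $O(s)$ and its partial derivatives are $O(s/N)$. By (B5), $B_l^*x_{j-1}$ is a linear combination of the same vectors. The absolute values of its coefficients sum to at most $\pi_j=\mathbb E[x_{j-1}]_{l(j)}$. The induction hypothesis gives

$$
|\delta_j|_{p,l(j)}\le C_p(s+\pi_j). \tag{D3}
$$

Differentiating the forward recursion gives, for every layer $l$,

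$$
[x_j]_l\le Kc\sum_{i\le j}\big(\mathbf 1_{l(i)=l}+[\delta_i]_l\big).
$$

By (D3), $\|[\delta_i]_l\|_p\le C_p(s+\pi_i)(s+\mathbf 1_{l(i)=l})$. Therefore

$$
\|[x_j]_l\|_p\le C_p\Big(s+s\max_{i\le j}\pi_i+\frac1J\sum_{i\le j}\pi_i\Big). \tag{D4}
$$

For $p=2$, the right side bounds $\max_{i\le j+1}\pi_i$. Take $L$ so large that $C_2s\le\frac12$, and absorb the middle term. Discrete Gronwall gives $\pi_j\le Cs$.

Now (D3) and (D4) give the first two bounds in (D2), except for $\|x_j\|_p$. For that norm, use (C3). Its first sum consists of $L$ independent centered variables of $L^p$ norm at most $C_ps$, so it is bounded by the Marcinkiewicz–Zygmund inequality. Its second sum has $L^p$ norm at most $C_pcJs=C_pa$.

*Backward pass.* As above, $\Delta_l^*b_j$ is a function of $O(N)$ forward vectors, with value $O(s)$ at zero and partial derivatives $O(s/N)$. Thus $|\Delta_l^*b_j|_p\le C_ps$.

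Differentiate $b_j=\phi'(A_lx_{j-1}+\delta_j)Pr_j$ in (B5). This gives

$$
A_l^*b_j=S_jx_{j-1}+T_j,\qquad S_j=\mathbb E[\phi''(h_j)Pr_j].
$$

Here $T_j$ is a combination of forward vectors whose absolute coefficients sum to at most

$$
K\|[\delta_j]_l\|\,\|r_j\|+K\|[r_j]_l\|\le Cs|r_j|_2.
$$

To bound $S_j$, test $b_j$ against a standard Gaussian $Z\in\mathcal A_l$, and replace $h_j$ by $A_lx_{j-1}$:

$$
|\langle Z,b_j\rangle|\le K\|\mathbb E[Pr_j\mid\mathcal A_l]\|+K\|Z\|_4\|\delta_j\|_4\|r_j\|.
$$

The formal arguments have bounded variances. The Gaussian Poincaré inequality therefore gives $\|\mathbb E[Pr_j\mid\mathcal A_l]\|\le C\|[r_j]_l\|$. Hence $\|A_l^*b_j\|\le Cs|r_j|_2$. By (D1), $|S_j|\le Cs|r_j|_2$, and so $|A_l^*b_j|_p\le C_ps|r_j|_2$.

Finally, write

$$
r_j=\Big(v+c\sum_{i>j}B_{l(i)}b_i\Big)+c\sum_{i>j}(A_{l(i)}^*+\Delta_{l(i)}^*)b_i.
$$

The first term is a Gaussian of variance at most $1+C\nu^2$, and its $[\cdot]_l$ is at most $cN=as$. Therefore

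$$
|r_j|_p\le C_p\Big(1+\frac1J\sum_{i>j}|r_i|_2\Big).
$$

Gronwall's inequality bounds $|r_j|_2$, and then every $|r_j|_p$. The product rule and Hölder's inequality bound $|b_j|_{p,l(j)}$. This closes the induction. We have imposed only one lower bound on $L$ per training step. ∎

**Proof of Theorem 3.** (i) We have $h_j=A_lx_{j-1}+\delta_j$, so (D1) and Lemma 14 bound $\|h_j\|$ on both sides.

Consider $k\le L$ consecutive positions in (C3). The terms of the first sum are independent, with variances between $m$ and $C$ by Lemma 5 and (D1). That sum has norm of order $c\sqrt k=(a/N)\sqrt{k/L}$. The second sum has norm at most $Ccks=Cc\sqrt k\sqrt{k/L}$. The first dominates when $k/L$ is small.

(ii) Because the weights are periodic, $j\mapsto x_{j+L}$ is a trajectory. Apply Lemma 9(iv) to $y_j=x_{j+L}-x_j$. The increment in the theorem is $\sum_{k'=0}^{k-1}y_{(i+k')L}$. By (C2), each term is within $\frac12\|y_{iL}\|$ of $y_{iL}$. The condition $1\le k\le\tau N$ forces $J\ge1/\tau$, so all the $\|y_j\|$ are comparable. Thus

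$$
mk\|x_L-u\|\le\|x_{(i+k)L}-x_{iL}\|\le Ck\|x_L-u\|.
$$

It remains to estimate the first loop. There $cLD\le C\eta/N$, so Lemma 9(ii) and (iii) give

$$
\max_{j\le L}\|x_j-\bar x_j\|\le C\eta/N,\qquad\sum_{l=1}^L\|B_l^*x_{l-1}\|^2\le C/N^2. \tag{D5}
$$

Independence gives $\|\bar x_j-u\|\le C/N$ for $j\le L$. With Lemmas 5 and 11(i), it also gives $\|\bar x_L-u\|\ge a\sqrt{\mu q}/N$. This proves the upper bound for all routines, and the lower bound for small $\eta$.

Now let the rule be bounded and $\eta$ arbitrary. The kernel of $\Delta_l$ is bounded by $Cs$, so $|\Delta_lx_{l-1}|\le Cs$ pointwise. Compare

$$
\frac Na(x_L-u)=\frac1{\sqrt L}\sum_{l=1}^LP\phi\big((A_l+B_l^*+\Delta_l)x_{l-1}\big)\qquad\text{with}\qquad\Sigma_L=\frac1{\sqrt L}\sum_{l=1}^LP\phi(A_lu).
$$

We pass from the first sum to the second in three steps.

1. Deleting $B_l^*$ changes it by $O(1/N)$ in $L^2$, by (D5) and Cauchy–Schwarz.
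2. Deleting $\Delta_l$ changes it pointwise by at most a constant $M$.
3. Replacing $x_{l-1}$ by $u$ changes it by $O(1/N)$ in $L^2$, by independence.

Hence

$$
\frac Na\|x_L-u\|\ge\|(|\Sigma_L|-M)_+\|-C/N.
$$

The variable $\Sigma_L$ is a normalized sum of i.i.d. centered variables, which are unbounded by Lemma 5. The first term on the right is thus positive for each $L$. Its lower limit as $L\to\infty$ is positive by the central limit theorem. It is therefore bounded below uniformly in $L$. Decreasing $\tau$ makes $N\ge1/\tau$ large enough to absorb $C/N$.

For $L=1$, we have $cK\|h_j\|\ge\|y_{j-1}\|\ge m/N$ and $\|h_j\|\le(2+D)\|x_{j-1}\|$. This proves the last assertion. ∎

## E Proofs for the Joint Width and Loop Limit

Here $L$ and $s$ are fixed and $c=c_0/N$. A *run* is the training computation for a pair $(N,\eta)$. It takes place either in $H$ or in $\mathbb R^n$, viewed as $L^2$ of the uniform measure. In $\mathbb R^n$ we restrict to the event that the initial matrices have operator norm at most $3$ and that $v$ and the columns of $U$ have RMS norm at most $2$. Its probability tends to one.

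Since $cJ$ is fixed, Gronwall's inequality and induction on the step bound all states, backward vectors and weight operators by a constant. States and backward vectors change by $O(1/N)$ within a loop.

For $\lambda\in(0,1]$, put $X(\lambda)=x_{\lceil\lambda N\rceil L}$ and $Y(\lambda)=r_{\lceil\lambda N\rceil L}$. Let $Z_l(\lambda)$ be the preactivation of layer $l$ in loop $\lceil\lambda N\rceil$. Up to errors of norm $O(1/N)$,

$$
\begin{aligned}
X(\lambda)&=u+c_0\sum_l\int_0^\lambda P\phi(Z_l),&Z_l&=W_lX,\\
Y(\lambda)&=v+c_0\sum_l\int_\lambda^1W_l^*[\phi'(Z_l)PY],\qquad&\widetilde G_l&=\sum_\xi\chi_\xi\int_0^1[\phi'(Z_l)PY]\otimes X.
\end{aligned} \tag{E1}
$$

In $H$, define the run with $N=\infty$ by imposing (E1) exactly. The forward vector field is Lipschitz. The map $(z,y)\mapsto\phi'(z)Py$ is continuous on $H\times H$ and uniformly Lipschitz in $y$. Picard iteration therefore gives unique continuous paths $X$ and $Y$ at each step.

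**Lemma 15 (Comparison of runs).** Consider runs $(N,\eta)$ and $(N',\eta')$ with the same space and initialization. Put

$$
\Lambda_t=\frac1N+\frac1{N'}+|\eta-\eta'|+\sum_{t'<t}\max_l\|\widetilde G_l^{t'}-(\widetilde G_l^{t'})'\|_{L^2}.
$$

Let $\mathcal T_t(M)$ be the supremum of $\|(|PY'(\lambda)|-M)_+\|$ over $\lambda$ and the batch at step $t$. Then the outputs at step $t$ differ by at most $C\Lambda_t$. For $M\ge1$,

$$
\sup_\lambda\|Y-Y'\|+\Lambda_{t+1}\le C\big(M\Lambda_t+\mathcal T_t(M)\big). \tag{E2}
$$

The constant does not depend on the space, on $M$, or on the two pairs.

**Proof.** The maps $Q_t$ are Lipschitz, so $\|W_l-W_l'\|_{\rm op}\le C\Lambda_t$. Gronwall's inequality for the first line of (E1) bounds the differences of $X$, $Z_l$ and $f$ by $C\Lambda_t$. The same bound follows for $\chi_\xi$. Splitting $|PY'|$ at the level $M$ gives

$$
\|\phi'(Z_l)PY-\phi'(Z_l')PY'\|\le K\|Y-Y'\|+KM\|Z_l-Z_l'\|+K\mathcal T_t(M).
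$$

Insert this into the second line of (E1). Gronwall's inequality bounds $Y-Y'$, and the bound for the gradients follows. ∎

**Proof of Theorem 4.** Fix $\eta'$, and let $F$ be the output of the run with $N=\infty$.

First work in $H$ with $N'=\infty$. A continuous path has compact range in $H$, so $\mathcal T_t(M)\to0$ as $M\to\infty$. Let $N\to\infty$ and $\eta\to\eta'$ in (E2), and then let $M\to\infty$. Induction on $t$ gives $\Lambda_t\to0$. This also applies with $N=\infty$ throughout.

Thus $F$ is continuous, and the finite-$N$ outputs in $H$ converge to it. Their backward paths converge uniformly in $\lambda$. The tails of the runs $(N',\eta')$ in $H$ therefore satisfy

$$
\lim_{M\to\infty}\limsup_{N'\to\infty}\mathcal T_t(M)=0. \tag{E3}
$$

Next work in $\mathbb R^n$, with a fixed finite $N'$. The primed run is a finite program. By the master theorem, its output and each $\mathcal T_t(M)$ converge in probability to their values in $H$.

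Let $\Lambda_t^*$ be the supremum of $\Lambda_t$ over $N\ge N'$ and $|\eta-\eta'|\le1/N'$. Then $\Lambda_0^*\le3/N'$. Since $\mathcal T_t$ involves only the primed run, (E2) gives

$$
\Lambda_{t+1}^*\le C\big(M\Lambda_t^*+\mathcal T_t(M)\big).
$$

By (E3) and induction on $t$, for every $\varepsilon>0$ and all large $N'$ we have $\mathbb P(\Lambda_t^*>\varepsilon)\to0$ as $n\to\infty$.

It follows that each $\eta'$ has a neighborhood and a threshold $N'$ with the following property. With probability tending to one, $|f_{n,N}(\eta)-F(\eta)|\le C\varepsilon$ for all $N\ge N'$ and all $\eta$ in the neighborhood. Finitely many such neighborhoods cover $[0,\bar\eta]$, which proves the uniform convergence.

The validation loss then also converges uniformly in probability. Its limit is continuous, so outside any neighborhood of $\eta_*$ it exceeds its minimum by a positive amount. With probability tending to one, every minimizer at finite $(n,N)$ lies in that neighborhood. ∎
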